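# Stochastic Aligned Multi Objective Optimization: The Price of Not Knowing the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned multi-objective optimization (AMOO) studies how to exploit many objectives that share a minimizer. Its existing guarantees need exact gradients, together with Hessians or optimal values. We determine what is possible from noisy gradients alone. We introduce the `PROBE` algorithm, whose query complexity is logarithmic in the number of objectives, and prove matching lower bounds. With many objectives, the optimal rate for the largest optimality gap is $T^{-1/2}$ for quadratics, $T^{-3/8}$ for smooth self-concordant objectives, and $T^{-1/4}$ for smooth objectives. When some weighting is strongly convex, the optimal squared error for self-concordant objectives decays first as $T^{-1}$, then as $T^{-3}$, and finally at the rate of SGD with the best weights. Reweighting the observed gradients cannot achieve this: even on quadratics, it loses a factor of the squared condition number.

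## 1 Introduction

Related training objectives often agree on the solution while constraining it in different ways. Efroni et al. (2025) formalized this situation as AMOO. For smooth self-concordant objectives, their `AMOOO` algorithm uses Hessians to choose weights, and it converges locally at the rate given by the best weighted curvature $\mu_\star$. Later algorithms replace the Hessians by knowledge of the optimal values (see Kretzu et al., 2025).

This theory assumes exact feedback, although its applications use minibatch gradients. With noise of variance $\sigma^2$, curvature determines how much data is needed. Given a weighting that is $\mu$-strongly convex, SGD gets within distance $r$ of the solution with about $\sigma^2/(\mu r)^2$ queries. With equal weights on $m$ objectives, its guarantee can be $m^2$ times worse. This leads to our question: *how much of the benefit of alignment survives when the weights must be found from the noisy gradients themselves?*

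We call the ratio between the optimal number of queries and $\sigma^2/(\mu r)^2$ the *price*. For $\beta$-smooth objectives and $\kappa=\beta/\mu$, we obtain the following answers.

| Objectives | Largest gap after $T$ queries (no curvature assumed) | Price (curvature $\mu$) |
|---|---|---|
| quadratic | $T^{-1/2}$ | $1$ |
| $M$-self-concordant | $T^{-3/8}$ | $1+\min\{\kappa^2,(\kappa\beta M^2r^2)^{2/3}\}$, for $m\ge\kappa^4$ |
| smooth only | $T^{-1/4}$ | $\min\{m,\kappa^2\}$ |

The rates are optimal among guarantees that are polylogarithmic in $m$. The prices are tight up to logarithmic factors in the noise-dominated regime $r\le\sigma/\beta$. The algorithms use no Hessians, function values or optimal values, and the lower bounds hold for all randomized algorithms.

In particular, under the assumptions of Efroni et al., learning the weights costs only logarithmic factors as $r\to0$. Without self-concordance this fails at every accuracy.

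## 2 Stochastic Aligned Multi Objective Optimization

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and $\beta$-smooth, with a common minimizer $x^\star$. We are given $x^0$ with $\|x^0-x^\star\|\le R$. Each $f_i$ is $M$-self-concordant (Appendix B.1), where $M=0$ means quadratic and $M=\infty$ means no further assumption. For $w$ in the simplex $\Delta_m$, write $f_w=\sum_iw_if_i$.

A *query* at $x$ returns random vectors $g_1,\dots,g_m$ with
$$\mathbb E g_i=\nabla f_i(x),\qquad \mathbb E\|g_i-\nabla f_i(x)\|^2\le\sigma^2,$$
where $\sigma>0$. Each query uses fresh randomness. The $m$ errors within a query may be correlated, as they are when the objectives share a minibatch. Algorithms know the problem parameters. Throughout, $\ell=\ln(em)$, and $c,C>0$ denote absolute constants.

Following Kretzu et al. (2025), we measure error by the maximum gap
$$\mathrm{MG}(x)=\max_i\,\big(f_i(x)-f_i(x^\star)\big).$$
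To obtain convergence to $x^\star$, we use either of two curvature conditions. The first is
$$\mathrm{MG}(x)\ge\tfrac\mu2\|x-x^\star\|^2\quad\text{for all }x,\tag{1}$$
which holds whenever some $f_w$ is $\mu$-strongly convex. The second is the condition of Efroni et al.,
$$\mu_\star:=\inf_x\max_{w\in\Delta_m}\lambda_{\min}(\nabla^2f_w(x))>0.$$

The next example shows why noise makes the weights hard to find, and suggests a remedy.

**The Masked Selection Example.** Let $n=m$, let $\alpha\in(0,1/2]$, and let $\theta\in[m]$ be unknown. Write $x_{-\theta}$ for $x$ with coordinate $\theta$ set to zero. Define
$$f_\theta(x)=\tfrac\alpha2\|x+e_\theta\|^2,\qquad f_j(x)=\tfrac\alpha2\|x_{-\theta}\|^2+\tfrac12\big(x_j+\alpha(1+x_\theta)\big)^2\quad(j\ne\theta).\tag{2}$$
All objectives are minimized at $-e_\theta$, and the one to select is $f_\theta$. At the origin, $\nabla f_\theta=\alpha e_\theta$ and $\nabla f_j=\alpha e_j+\alpha^2e_\theta$. Every gradient therefore points almost along its own axis, and only a term of size $\alpha^2$ identifies $\theta$.

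Descent steps do not enlarge this term, but moving *uphill* does. At $x=\rho e_j$, coordinate $\theta$ of $\nabla f_j$ equals $\alpha(\rho+\alpha)$. An objective that says little at the current point can reveal the direction of $x^\star$ at a perturbed point.

## 3 Optimal Rates & The `PROBE` Algorithm

The effect in the example is an instance of a general inequality.

**Lemma 1 (Probing).** *Let $f$ be convex, $\beta$-smooth and $M$-self-concordant, with minimizer $x^\star$. For all $x$, all $\rho>0$ and all $\|p\|\le\rho$,*
$$\langle\nabla f(x+p),x-x^\star\rangle\ \ge\ \langle\nabla f(x),p\rangle+\frac{\|\nabla f(x)\|^2}{8\beta}-300\,\beta\rho^2\min\{1,M^2\beta\rho^2\}.$$

The left side measures the progress toward $x^\star$ of a step from $x$ that uses the gradient at $x+p$. The first term on the right is observable and linear in $p$. Hence we need not decide whether an objective really has a large gap. Any objective with an ascent direction $p$ yields progress, and alignment makes this progress common to all objectives.

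`PROBE` keeps an auxiliary point $z_i$ for each objective and uses $x-z_i$ as its ascent direction. It never queries at the points $z_i$, since a single query at $x$ updates all of them.

> **Algorithm 1:** `PROBE`$(x^0,R,N)$
>
> Let $\Pi$ be the projection onto the ball $X$ of radius $R$ around $x^0$. Set $x^1=z_i^1=x^0$ and $w_i^1=1/m$. For $t=1,\dots,N$:
>
> 1. Query $x^t$ to get $g_1^t,\dots,g_m^t$. Clip them: $\hat g_i^t=g_i^t\min\{1,B/\|g_i^t\|\}$.
> 2. Draw $I\sim w^t$. Query $x^t+\lambda(x^t-z_I^t)$, and let $v^t$ be the $I$-th vector returned.
> 3. Set $x^{t+1}=\Pi(x^t-\eta v^t)$.
> 4. For all $i$, set $z_i^{t+1}=\Pi\big(z_i^t-\frac RB\hat g_i^t\big)$ and $w_i^{t+1}\propto w_i^t\exp\big(\frac{1}{4RB}\langle\hat g_i^t,x^t-z_i^t\rangle\big)$.
>
> Return $\bar x=\frac1N\sum_tx^t$.

With $s=\sigma R/\sqrt N$ and $G=\sigma+2\beta R$, the parameters are
$$B=G\sqrt{N/\ell},\qquad \eta=\frac{R}{4(\sigma+2\lambda\beta R)\sqrt N},$$
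$$\lambda=\min\Big\{1,\ \max\Big\{N^{-1/2},\Big(\frac{s}{\beta R^2}\Big)^{1/2},\Big(\frac{s}{M^2\beta^2R^4}\Big)^{1/4}\Big\}\Big\}.$$
Each round takes two queries and $O(mn)$ arithmetic operations.

**Theorem 2 (Convergence of `PROBE`).** *The output satisfies*
$$\mathbb E\,\mathrm{MG}(\bar x)\le C\Big[(\sigma R+\beta R^2)\sqrt{\ell/N}+\min\big\{(\beta R^2)^{1/2}s^{1/2},\ (M\beta R^2)^{1/2}s^{3/4}\big\}\Big].$$
*Consequently, $\mathbb E\,\mathrm{MG}(\bar x)\le\varepsilon$ as soon as*
$$N\ge C\,\frac{\sigma^2R^2}{\varepsilon^2}\Big(\ell+\min\Big\{\Big(\frac{\beta R^2}{\varepsilon}\Big)^2,\Big(\frac{M^2\beta^2R^4}{\varepsilon}\Big)^{2/3}\Big\}\Big)+C\ell\Big(\frac{\beta R^2}\varepsilon\Big)^2.\tag{3}$$

Under a curvature condition, we restart `PROBE` on shrinking balls. Define
$$\kappa=\beta/\mu,\qquad \Phi(r)=\min\big\{\kappa^2,\ (\kappa\beta M^2r^2)^{2/3}\big\}.$$

**Theorem 3 ($\mu$ and $\mu_\star$ Convergence).** *Let $0<r\le R/2$, $0<\delta\le1/2$ and $K=\lceil\log_2(R/r)\rceil$.*

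*(a) Under (1), restarted `PROBE` returns a point within distance $r$ of $x^\star$ with probability at least $1-\delta$. Its number of queries is at most*
$$C\ln(K/\delta)\Big[\frac{\sigma^2}{\mu^2r^2}\big(\ell+\Phi(r)\big)+\kappa^2\ell K\Big].$$

*(b) Assume $M<\infty$ and $\mu_\star>0$ instead of (1), and put $\mu=\mu_\star$. The same guarantee holds if $M\sqrt{\mu_\star}R\le1$. For larger $R$, it holds with at most $C\ln(K/\delta)\,\ell M^2R^2(\kappa\beta+\kappa^{4/3}\sigma^2M^2)$ additional queries.*

### 3.1 Few Objectives

When $m$ is small, each objective can be given its own queries. The following bound adapts the scheme of Zhang et al. (2023) to our oracle. We include it because Theorem 5 shows that it is optimal for smooth objectives when $m\le\kappa^2$.

**Proposition 4.** *Under (1), the guarantee of Theorem 3(a) can also be achieved with $C\ln(K/\delta)\,m\ell\,[\sigma^2/(\mu r)^2+\kappa^2K]$ queries.*

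## 4 Lower Bounds

In our hard instances, a single objective is $\mu$-strongly convex on all of $\mathbb R^n$. Thus both (1) and $\mu_\star\ge\mu$ hold, and an algorithm that knew this objective could simply run SGD on it.

**Theorem 5 (The Price Is Unavoidable).** *Let $\beta\ge\mu>0$, $\sigma,r>0$, $M\in[0,\infty]$, $n=m\ge4$ and $x^0=0$. Let $P$ be any of the following:*

1. *$P=1$;*
2. *$P=1+\Phi(r)$, provided that $m\ge\kappa^4$;*
3. *$P=\min\{m,\kappa^2\}$, provided that $M=\infty$.*

*Consider any randomized algorithm that makes at most $cP\sigma^2/(\mu r)^2$ queries, anywhere in $\mathbb R^n$. There is an instance with $\|x^\star\|=2r$ and one $\mu$-strongly convex objective on which, with probability at least $1/2$, its output is farther than $r$ from $x^\star$.*

Together with Theorem 3 and Proposition 4, this gives the prices in the table. The noise-free terms of the upper bounds are dominated, up to logarithms, when $r\le\sigma/\beta$.

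Theorem 5 also gives the rates in the table. For $\varepsilon\le\beta R^2/8$, take $r=R/2$ and $\mu=8\varepsilon/R^2$. An output farther than $r$ from $x^\star$ then has $\mathrm{MG}>\varepsilon$. Case 2 shows that the first term of (3) is necessary, with $\ell$ replaced by $1$, already for polynomially many objectives.

**Three phases.** Let $m\ge\kappa^4$ and $T_0=\sigma^2\beta M^2/\mu^2$. Solving $T=\sigma^2(1+\Phi(r))/(\mu r)^2$ for $r$ gives the optimal squared error under (1) in the noise-dominated regime. Up to logarithms, it is
$$r^2\ \asymp\ \frac{\sigma^2}{\mu^2T}\times\begin{cases}\kappa^2,&T\le T_0,\\(\kappa T_0/T)^2,&T_0\le T\le\kappa T_0,\\1,&T\ge\kappa T_0.\end{cases}$$
In the middle phase the squared error falls as $T^{-3}$, until it reaches that of SGD with the best weights.

**Reweighting is not enough.** A *reweighting method* starts at $x^0$, queries only at its iterates, and updates
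$$x^{t+1}=x^t-\eta_t\sum_iw_i^tg_i^t,\qquad w^t\in\Delta_m,\quad0\le\eta_t\le1/\beta.$$
Here $g_i^t$ is the average of any number of answers at $x^t$. The weights, step sizes, batch sizes and final output may depend arbitrarily on all answers seen so far. This is the usual multi-task template, with the weights computed from stochastic gradients.

**Theorem 6.** *Let $\kappa\ge4$, $n=m\ge\kappa^3$ and $x^0=0$. For reweighting methods, the conclusion of Theorem 5 holds with $P=\kappa^2$ and quadratic objectives.*

For quadratics $\Phi=0$, so `PROBE` pays only a logarithmic price on the same class.

## 5 Conclusion

Noisy gradients suffice to exploit many aligned objectives. The cost is governed by how far uphill one can probe before the Hessians change, and self-concordance controls this distance.

Several questions remain open. We have not determined the price when $0<M<\infty$ and $m<\kappa^4$. We have not optimized the noise-free terms or the additional cost in Theorem 3(b). Finally, our lower bounds use noise that is shared across objectives and has rare large values. Light tails, or repeated access to the same minibatch, may permit better rates.

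## Appendix A. Related Work

### A.1 Aligned Objectives and Excess Risks

The AMOO setting, the parameter $\mu_\star$ and the selection example are due to Efroni et al. (2025). Kretzu et al. (2025) introduced the maximum gap for convex AMOO. Their rates are independent of $m$ and use exact evaluations of $f_i(x)-f_i(x^\star)$, which our oracle does not provide.

Without alignment, minimizing the maximum gap is known as minimax regret or minimax excess risk optimization (Agarwal and Zhang, 2022). The closest algorithm to ours is that of Zhang et al. (2023). It combines one auxiliary SGD run per objective with the stochastic saddle-point method of Nemirovski et al. (2009). We borrow its architecture of auxiliary points and exponential weights. That method evaluates each objective at its own auxiliary point, so it visits $m+1$ points per round. Lemma 1 is what allows us to visit two. He et al. (2024) instead approximate the gaps from gradients by a diagonal second-order model.

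### A.2 Moment Conditions, Perturbed Gradients, and Hidden Signals

The equations $\nabla f_i(x^\star)=0$ are overidentified moment conditions in the sense of Hansen (1982). Chen et al. (2023) give asymptotically efficient online estimators for linear moment conditions, using sampled Jacobians. Our bounds are non-asymptotic, dimension-free and use no Jacobians.

Taking the gradient at an uphill point is familiar from sharpness-aware minimization (Foret et al., 2021), where its purpose is generalization. Clipping was used for group-robust optimization by Carmon and Hausler (2022). The confidence boosting in our restarts is from Nemirovski and Yudin (1983). Hiding part of a gradient behind a rare event follows Arjevani et al. (2023).

## Appendix B. Proofs of Theoretical Results

### B.1 Assumptions & Consequences

Smoothness means that $\nabla f$ is $\beta$-Lipschitz. For convex $f$ with minimizer $x^\star$, it implies
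$$\langle\nabla f(x),x-x^\star\rangle\ge\|\nabla f(x)\|^2/\beta.\tag{4}$$

Write $\|h\|_x^2=h^\top\nabla^2f(x)h$. A convex $C^3$ function is $M$-self-concordant if $|D^3f(x)[h,h,h]|\le2M\|h\|_x^3$ for all $x,h$. We use the following standard consequences (Nesterov, 2018, Corollary 5.1.5, Theorem 5.1.8 and Lemma 5.1.5). With $a=\|h\|_x$,
$$(1-Ma)\nabla^2f(x)\preceq\int_0^1\nabla^2f(x+th)\,dt\preceq\frac{\nabla^2f(x)}{1-Ma}\qquad\text{if }Ma<1,\tag{5}$$
$$\langle\nabla f(x+h)-\nabla f(x),h\rangle\ge\frac{a^2}{1+Ma},\qquad f(x+h)-f(x)-\langle\nabla f(x),h\rangle\ge\frac{a^2}{2(1+Ma)}.\tag{6}$$
They extend to singular Hessians by adding $\tau\|\cdot\|^2$ to $f$ and letting $\tau\downarrow0$.

### B.2 Proof of Lemma 1

Put $d=x-x^\star$, $g=\nabla f(x)$, $g'=\nabla f(x+p)$, $\gamma=\langle g,d\rangle$ and $\zeta=M\sqrt\beta\rho$.

**Large probes, $\zeta\ge1/10$.** By (4) at $x+p$ and the bound $\|g\|^2\le2\|g'\|^2+2\beta^2\rho^2$,
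$$\langle g',d\rangle\ge\frac{\|g'\|^2}\beta-\rho\|g'\|\ge\frac{\|g'\|^2}{2\beta}-\frac{\beta\rho^2}2\ge\frac{\|g\|^2}{4\beta}-\beta\rho^2.$$
Also $\langle g,p\rangle\le\|g\|^2/(8\beta)+2\beta\rho^2$. The claim therefore holds with error $3\beta\rho^2\le300\beta\rho^2\min\{1,\zeta^2\}$. This case includes $M=\infty$.

**Small probes, $\zeta<1/10$.** Let $a=\|d\|_x$ and $b=\|p\|_x\le\sqrt\beta\rho$, so that $Mb\le1/10$. We show that $D:=\langle g'-g,d\rangle-\langle g,p\rangle$ satisfies
$$|D|\le\tfrac35\gamma+2M^2b^4.\tag{7}$$
This suffices, because (4) then gives
$$\langle g',d\rangle-\langle g,p\rangle=\gamma+D\ge\frac{2\|g\|^2}{5\beta}-2\beta\rho^2\zeta^2.$$
Let $H_p$ and $H_d$ be the average Hessians on the segments from $x$ to $x+p$ and from $x$ to $x^\star$. Then $g'-g=H_pp$ and $g=H_dd$.

Suppose that $Ma\le1/2$. Comparing both averages with $\nabla^2f(x)$ through (5),
$$|D|=|d^\top(H_p-H_d)p|\le ab\Big(\frac{Mb}{1-Mb}+\frac{Ma}{1-Ma}\Big)\le\frac{10}9Mab^2+\frac{a^2}5\le\frac{2a^2}5+2M^2b^4.$$
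By (6), $\gamma\ge2a^2/3$, and (7) follows.

Suppose that $Ma>1/2$. Now (6) gives $\gamma\ge a/(3M)\ge1/(6M^2)$. By (5), $|d^\top H_pp|\le\frac{10}9ab\le\gamma/3$. By (4), $|\langle g,p\rangle|\le\rho\sqrt{\beta\gamma}\le\sqrt6\,\zeta\gamma\le\gamma/4$. Hence $|D|\le7\gamma/12$, which gives (7). ∎

### B.3 Proof of Theorem 2

We first analyze step 4. To cover Proposition 4 as well, we allow its two updates to use different vectors. Let $\mathbb E_t$ denote expectation given the history before round $t$, which determines $x^t\in X$, the points $z_i^t$ and $w^t$.

**Lemma 7.** *Suppose that $g_i^t$ and $h_i^t$ have conditional means $u_i^t$ and $y_i^t$, and conditional second moments at most $G^2$. In step 4, update $w$ with the clipped vectors $\hat g_i^t$ and $z_i$ with the clipped vectors $\hat h_i^t$. Let $\mathcal W=\mathbb E\sum_{t,i}w_i^t\langle u_i^t,x^t-z_i^t\rangle$. Then*
$$\mathbb E\max_i\sum_{t=1}^N\big(\langle u_i^t,x^t-z_i^t\rangle+\langle y_i^t,z_i^t-x^\star\rangle\big)\le\mathcal W+23RG\sqrt{N\ell}.$$

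*Proof.* Put $A=RG\sqrt{N\ell}$, so that $A=RB\ell=NRG^2/B$. Since $\|g-\hat g\|\le\|g\|^2/B$, clipping changes each conditional mean by at most $G^2/B$. We repeatedly use $e^u\le1+u+u^2$ for $|u|\le1$, and the fact that $X$ has diameter $2R$.

Let $a_i^t=\langle\hat g_i^t,x^t-z_i^t\rangle$ and $\nu=1/(4RB)$, so that $|\nu a_i^t|\le1$. In round $t$, the potential $\sum_j\exp(\nu\sum_{k\le t}a_j^k)$ is multiplied by $\sum_jw_j^te^{\nu a_j^t}$. Hence
$$\max_i\sum_ta_i^t\le\frac{\ln m}\nu+\sum_{t,j}w_j^t\big(a_j^t+\nu(a_j^t)^2\big).$$
The expectation of the right side is at most $4A+(\mathcal W+2A)+A$.

Telescoping $\|z_i^t-x^\star\|^2$ gives, for every $i$,
$$\sum_t\langle\hat h_i^t,z_i^t-x^\star\rangle\le\frac{RB}2+\frac R{2B}\sum_t\|\hat h_i^t\|^2.$$
Since $RB\le A$, it remains to show that $\mathbb E\max_i\sum_tY_i^t\le15A$, where
$$Y_i^t=\langle u_i^t-\hat g_i^t,x^t-z_i^t\rangle+\langle y_i^t-\hat h_i^t,z_i^t-x^\star\rangle+\frac R{2B}\|\hat h_i^t\|^2.$$

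We have $\mathbb E_tY_i^t\le5RG^2/B$. The terms containing $u_i^t$ and $y_i^t$ are determined by the history. The remaining part of $Y_i^t$ has absolute value at most $2R\|\hat g_i^t\|+\frac52R\|\hat h_i^t\|$. It is therefore bounded by $5RB$ and has conditional second moment at most $25R^2G^2$. With $\tau=1/(5RB)$, we get
$$\mathbb E_te^{\tau Y_i^t}\le e^{2G^2/B^2}=e^{2\ell/N}.$$
By Jensen's inequality, $\mathbb E\max_i\sum_tY_i^t\le\tau^{-1}\ln(me^{2\ell})\le15A$. ∎

*Proof of Theorem 2.* On $X$ we have $\|\nabla f_i\|\le2\beta R$, so Lemma 7 applies with $h_i^t=g_i^t$. Its summands equal $\langle\nabla f_i(x^t),x^t-x^\star\rangle$. By convexity,
$$\mathbb E\,\mathrm{MG}(\bar x)\le\mathcal W/N+23RG\sqrt{\ell/N}.\tag{8}$$

To bound $\mathcal W$, put $p_i^t=\lambda(x^t-z_i^t)$ and $\rho=2\lambda R\ge\|p_i^t\|$. Smoothness gives
$$\mathbb E_t\|v^t\|^2\le2\sum_iw_i^t\|\nabla f_i(x^t)\|^2+2(\sigma+\beta\rho)^2.$$
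Telescoping $\|x^t-x^\star\|^2$ therefore yields
$$\mathbb E\sum_{t,i}w_i^t\Big(\langle\nabla f_i(x^t+p_i^t),x^t-x^\star\rangle-\eta\|\nabla f_i(x^t)\|^2\Big)\le\frac{R^2}{2\eta}+\eta N(\sigma+\beta\rho)^2=\frac94R(\sigma+\beta\rho)\sqrt N.$$
Since $\lambda\ge N^{-1/2}$, we have $\eta\le1/(8\beta)$. Apply Lemma 1 to each summand and divide by $\lambda N$. With $\Gamma=\beta R^2$ and $\psi(\lambda)=\min\{\Gamma\lambda,M^2\Gamma^2\lambda^3\}$, the result is
$$\mathcal W/N\le C\big(s/\lambda+\Gamma/\sqrt N+\psi(\lambda)\big).$$

Let $\lambda_0=\max\{(s/\Gamma)^{1/2},(s/(M\Gamma)^2)^{1/4}\}$. Then $s/\lambda_0$ is the minimum appearing in the theorem, and $\psi(\lambda_0)\le s/\lambda_0$. If $M=0$, read both of these quantities as zero. Because $\min\{1,\lambda_0\}\le\lambda\le\max\{N^{-1/2},\lambda_0\}$,
$$s/\lambda\le s+s/\lambda_0,\qquad\psi(\lambda)\le\Gamma/\sqrt N+s/\lambda_0.$$
Substituting in (8) proves the first claim. Solving for $N$ gives (3). ∎

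### B.4 Proofs of Theorem 3 and Proposition 4

**Theorem 3(a).** Put $r_k=2^{K-k}r$, so that $R\le r_0\le2R$. Stage $k\in\{0,\dots,K-1\}$ starts from a center within $r_k$ of $x^\star$; the first center is $x^0$. It runs $J=\lceil8\ln(K/\delta)\rceil$ independent copies of `PROBE` with radius $r_k$ and target $\varepsilon=\mu r_k^2/288$.

By (1) and Markov's inequality, each output is within $r_k/6$ of $x^\star$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs are, except with probability $e^{-J/8}\le\delta/K$.

As the next center, take an output that has more than half of the outputs within distance $r_k/3$, or any output if there is none. On the good event such an output exists, and any such output is within $r_k/3+r_k/6=r_{k+1}$ of $x^\star$. A union bound over the stages proves correctness.

By (3), each copy needs at most
$$C\Big[\frac{\sigma^2}{\mu^2r_k^2}\big(\ell+\Phi(r_k)\big)+\kappa^2\ell\Big]\tag{9}$$
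rounds. Since $\Phi(r_k)/r_k^2\le2^{-2(K-k)/3}\,\Phi(r)/r^2$, the first term sums geometrically over $k$. This gives the stated bound.

**Theorem 3(b).** Fix $x$ and let $d=x-x^\star$. By the definition of $\mu_\star$ at $x^\star$, some $i$ has $d^\top\nabla^2f_i(x^\star)d\ge\mu_\star\|d\|^2$. Then (6) gives
$$\mathrm{MG}(x)\ge\frac{\mu_\star\|d\|^2}{2(1+M\sqrt{\mu_\star}\|d\|)}.$$
The outputs of stage $k$ lie within $2r_k$ of $x^\star$. The argument for (a) therefore applies to that stage with $\mu_k=\mu_\star/(1+2M\sqrt{\mu_\star}r_k)$ in place of $\mu$.

If $M\sqrt{\mu_\star}r_k\le2$, then $\mu_k\ge\mu_\star/5$ and the cost changes by a constant factor. This covers all stages when $M\sqrt{\mu_\star}R\le1$. In any other stage $\mu_k\ge\sqrt{\mu_\star}/(3Mr_k)$, and (9) with $\mu_k$ in place of $\mu$ is at most
$$C\big[\ell\sigma^2M^2/\mu_\star+\kappa^{4/3}\sigma^2M^4r_k^2+\ell\kappa\beta M^2r_k^2\big]\le C\ell M^2r_k^2\big(\kappa\beta+\kappa^{4/3}\sigma^2M^2\big),$$
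where $\kappa=\beta/\mu_\star$. Finally, $\sum_kr_k^2\le CR^2$. ∎

**Proposition 4.** Modify a round as follows, using $2m+1$ queries. Draw $\xi$ uniformly from $[0,1]$. For each $i$, let $g_i^t$ be the $i$-th answer at $z_i^t+\xi(x^t-z_i^t)$, and let $h_i^t$ be the $i$-th answer at $z_i^t$. Update $w$ and $z_i$ as in Lemma 7. Perform steps 2 and 3 with $\lambda=0$ and $\eta=R/(G\sqrt N)$. Then
$$\langle u_i^t,x^t-z_i^t\rangle=f_i(x^t)-f_i(z_i^t),\qquad\langle y_i^t,z_i^t-x^\star\rangle\ge f_i(z_i^t)-f_i(x^\star).$$
So the left side of Lemma 7 is at least $N\,\mathbb E\,\mathrm{MG}(\bar x)$. Moreover,
$$\mathcal W\le\mathbb E\sum_{t,i}w_i^t\big(f_i(x^t)-f_i(x^\star)\big)\le\mathbb E\sum_t\langle v^t,x^t-x^\star\rangle\le RG\sqrt N.$$
Hence $\mathbb E\,\mathrm{MG}(\bar x)\le24RG\sqrt{\ell/N}$. The restarts above now need $C\ell[\sigma^2/(\mu r_k)^2+\kappa^2]$ rounds per copy. Summing over stages proves the claim. ∎

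### B.5 Proof of Theorem 5

Both lower bounds compare $m$ instances with one reference answer.

**Lemma 8.** *Let $m\ge4$. For each $\theta\in[m]$, let $(f_j^\theta)_{j\in[m]}$ be aligned at $-2re_\theta$. Given vector fields $\bar g_1,\dots,\bar g_m$, put $D_\theta(x)=\max_j\|\nabla f_j^\theta(x)-\bar g_j(x)\|$. Suppose that an algorithm, when all its queries are answered by $\bar g$, queries only points with $\frac1m\sum_\theta D_\theta(x)^2\le D^2$.*

*If it makes $T\le\sigma^2/(4D^2)$ queries, then for some $\theta$ and some valid oracle its output is farther than $r$ from $-2re_\theta$ with probability at least $1/2$.*

*Proof.* In instance $\theta$, let $q=D_\theta(x)^2/(D_\theta(x)^2+\sigma^2)$. With probability $1-q$, answer $\bar g_j(x)$ for all $j$. With probability $q$, answer
$$\bar g_j(x)+\big(\nabla f_j^\theta(x)-\bar g_j(x)\big)/q\qquad\text{for all }j.$$
This oracle is unbiased, and each variance is at most $D_\theta(x)^2(1-q)/q=\sigma^2$. If $q=0$, the answer is exact.

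Fix the algorithm's random seed, and let $x^1,\dots,x^T$ be its queries when answered by $\bar g$. The run on instance $\theta$ departs from this reference run with probability at most $\sum_tD_\theta(x^t)^2/\sigma^2$. The minimizers are more than $2r$ apart, so the reference output is within $r$ of at most one of them. Averaged over $\theta$ and the seed, the success probability is at most $1/m+TD^2/\sigma^2\le1/2$. ∎

We now modify example (2) so that probing beyond distance $\rho$ brings no further gain. The coupling between $x_j$ and $x_\theta$ becomes a compactly supported bump, and additional terms make distant queries uninformative.

**Lemma 9.** *There are absolute constants $W_0\ge3$ and $C_1\ge1$ with the following property. Let $0<\alpha\le\rho\le1$ satisfy $W:=\sqrt{\rho/\alpha}\ge W_0$. Let $H=\rho W$ and $L\ge W$. Then there are $C^\infty$ functions $F_j^\theta$ and $\bar F_j$ on $\mathbb R^m$, for $j,\theta\in[m]$, such that:*

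1. *each $F_j^\theta$ is convex, $C_1$-smooth and minimized at $-e_\theta$, and $F_\theta^\theta$ is $\alpha$-strongly convex;*
2. *if $L=1/\alpha$, each $F_j^\theta$ is $(C_1/H)$-self-concordant;*
3. *for every $x$,*
$$\frac1m\sum_\theta\max_j\|\nabla F_j^\theta(x)-\nabla\bar F_j(x)\|^2\le C\Big(\alpha^2\rho^2+\frac{H^2+\alpha^2L^2}m\Big).$$

*Proof.* **Ingredients.** Let $\chi(y)\in[0,1]$ be a fixed smooth function of $\|y\|^2$ that equals $1$ for $\|y\|\le2$ and $0$ for $\|y\|\ge3$. The first three derivatives of $\chi$, $y_\theta^2\chi$ and $y_\theta y_j\chi$ along unit vectors are bounded by absolute constants, in any dimension. Let $C_0$ bound the Hessian norm of $\frac12y_\theta^2\chi(y)$.

Let $Q(y)=\frac12\phi(\|y\|^2)$, where $\phi(0)=0$ and $\phi'$ is smooth, nondecreasing, zero on $[0,1]$ and one on $[4,\infty)$. Then $Q$ is convex, vanishes on the unit ball, and has Hessian $I$ for $\|y\|\ge2$. Its second and third derivatives are bounded by an absolute constant.

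Finally, let
$$\Psi(v)=H^2\big(q-\ln(1+q)\big),\qquad q=\sqrt{1+\|v\|^2/H^2}.$$
For $H=1$ this is, up to an additive constant, the Legendre transform of the $1$-self-concordant barrier $-\ln(1-\|\cdot\|^2)$. The Legendre transform of such a barrier is $1$-self-concordant (Nesterov and Nemirovskii, 1994, Section 2.4). By scaling, $\Psi$ is $(1/H)$-self-concordant. Its gradient is $v/(1+q)$, and its Hessian has eigenvalues $1/(1+q)$ and $1/(q(1+q))$. Therefore
$$\|\nabla\Psi\|\le H,\qquad\nabla^2\Psi(v)\preceq\min\{\tfrac12,H/\|v\|\}\,I,\qquad\nabla^2\Psi(v)\succeq\tfrac14I\ \text{ for }\|v\|\le H.\tag{10}$$

**Construction.** Let $S$ be the diagonal matrix with $S_{\theta\theta}=\sqrt{\alpha\rho}$ and all other diagonal entries equal to $1$. Define
$$E_j(x)=\alpha x_j+\tfrac\alpha2\|x\|^2+C_0\alpha L^2Q(x/L),$$
$$U(x)=\alpha\rho\,x_\theta-\tfrac{\alpha(1-\rho)}2x_\theta^2\,\chi(x/L),\qquad V_j(x)=\alpha x_\theta x_j\,\chi(Sx/\rho).$$
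Set
$$\bar F_j=E_j+\Psi(x),\qquad F_\theta^\theta=E_\theta+\Psi(x_{-\theta}),\qquad F_j^\theta=E_j+\Psi(x_{-\theta})+U+V_j\quad(j\ne\theta).$$
On the support of $V_j$ we have $\|x_{-\theta}\|\le3\rho\le H$ and $\|x\|\le3W\le3L$.

**Common stationary point.** Near $-e_\theta$, the term with $Q$ vanishes and both cutoffs equal $1$, since $L\ge3$ and $\|Se_\theta\|/\rho=1/W$. At $-e_\theta$,
$$\nabla E_j=\alpha(e_j-e_\theta),\qquad\nabla U=\alpha e_\theta,\qquad\nabla V_j=-\alpha e_j,\qquad\nabla\Psi(x_{-\theta})=0.$$
Hence $\nabla F_j^\theta(-e_\theta)=0$ for all $j$, including $j=\theta$.

**Convexity and smoothness.** The claims for $F_\theta^\theta$ are immediate, so let $j\ne\theta$. For $\|x\|\le2L$, we have $\nabla^2U=-\alpha(1-\rho)e_\theta e_\theta^\top$. For $\|x\|\ge2L$, the term with $Q$ has Hessian $C_0\alpha I\succeq-\nabla^2U$. Thus, everywhere,
$$\alpha\rho I\preceq\nabla^2(E_j+U)\preceq C\alpha I.$$
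Let $|h|^2$ denote the Hessian quadratic form of $E_j+U+\Psi(x_{-\theta})$ at $x$. Then $|h|^2\ge\alpha\rho\|h\|^2$. On the support of $V_j$, (10) gives the stronger bound
$$|h|^2\ge\alpha\rho\|h\|^2+\tfrac14\|h_{-\theta}\|^2\ge\tfrac14\|Sh\|^2.$$
In the variable $y=Sx/\rho$, we have $V_j=(\rho^2/W)\,y_\theta y_j\chi(y)$. It follows that, everywhere,
$$|D^2V_j[h,h]|\le\frac CW|h|^2,\qquad|D^3V_j[h,h,h]|\le\frac CH|h|^3.$$
Choose $W_0$ so that the first coefficient is at most $1/2$. The Hessian form of $F_j^\theta$ then lies between $\frac12|h|^2$ and $\frac32|h|^2\le C\|h\|^2$. This proves item 1.

**Self-concordance.** The third derivatives of $E_j$ and $U$ are at most $C\alpha/L$. Hence
$$|D^3F_j^\theta[h,h,h]|\le C\Big(\frac1H+\frac{\alpha}{L(\alpha\rho)^{3/2}}\Big)|h|^3.$$
For $L=1/\alpha$, the second fraction equals $\alpha^{1/2}\rho^{-3/2}=1/H$. The same argument without $U$ and $V_j$ applies to $F_\theta^\theta$. This proves item 2.

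**Distance from the reference.** Differentiate $U$ and $V_j$, using $|x_\theta|\le3L$ on the support of $\chi(x/L)$ and $|x_j|\le3\rho$ on that of $V_j$. This gives
$$\|\nabla U(x)\|+\|\nabla V_j(x)\|\le4\alpha\rho+C\alpha|x_\theta|\,\mathbf 1\{\|x\|\le3L\}.$$
The gradient of $x\mapsto\Psi(x_{-\theta})$ is $\nabla\Psi(x_{-\theta})$. It agrees with $\nabla\Psi(x)$ at $x=0$, and otherwise
$$\|\nabla\Psi(x)-\nabla\Psi(x_{-\theta})\|\le4H|x_\theta|/\|x\|.$$
Indeed, if $|x_\theta|\ge\|x\|/2$, this follows from $\|\nabla\Psi\|\le H$. If not, every point of the segment from $x$ to $x_{-\theta}$ has norm at least $\|x\|/2$, and the Hessian bound in (10) applies. Squaring these estimates and using $\sum_\theta x_\theta^2=\|x\|^2$ proves item 3. ∎

*Proof of Theorem 5.* **Case 1.** Take $f_j^\theta(x)=\frac\mu2\|x+2re_\theta\|^2$ and $\bar g_j(x)=\mu x$. Lemma 8 applies with $D=2\mu r$. After decreasing $c$, this also settles the other cases whenever $P$ is below any fixed absolute constant.

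**Case 2.** In Lemma 9 take $\alpha=C_1/\kappa$, $\rho=C_2/\sqrt{\Phi(r)}$ and $L=1/\alpha$, where $C_2$ is a large absolute constant. By Case 1, we may assume that $\rho\le1$. Since $\Phi(r)\le\kappa^2$, we have $W^2\ge C_2/C_1\ge W_0^2$. Also $L\ge W$. Set
$$f_j^\theta(x)=\frac{4\beta r^2}{C_1}\,F_j^\theta\Big(\frac x{2r}\Big),$$
and let $\bar g_j$ be the gradient of $\bar F_j$ scaled in the same way.

These objectives are $\beta$-smooth and aligned at $-2re_\theta$, and $f_\theta^\theta$ is $\mu$-strongly convex. For large $C_2$, the square of their self-concordance parameter is at most
$$\frac{C_1^2}{H^2}\cdot\frac{C_1}{4\beta r^2}=\frac{C_1^4\,\Phi(r)^{3/2}}{4C_2^3\,\kappa\beta r^2}\le M^2.$$
Since $m\ge\kappa^4\ge\alpha^{-4}$,
$$(H^2+\alpha^2L^2)/m\le\alpha^3\rho^3+\alpha^4\le2\alpha^2\rho^2.$$
The scaling multiplies gradients by $2\mu r/\alpha$. So Lemma 8 applies with $D=C\mu r\rho$, and $\sigma^2/(4D^2)\ge c\,\Phi(r)\,\sigma^2/(\mu r)^2$.

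**Case 3.** Decreasing $\beta$ only shrinks the class of instances, so we may replace $\kappa$ by $\min\{\kappa,\sqrt m\}$. Take $\alpha=C_1/\kappa$, $\rho=W_0^2\alpha$ and $L=W=W_0$. By Case 1, we may assume that $\rho\le1$. Now $H=W_0^3\alpha$ and $m\ge\alpha^{-2}$, so the bound in item 3 of Lemma 9 is $C\alpha^4$. After the same scaling, Lemma 8 applies with $D=C\mu r/\kappa$. ∎

### B.6 Proof of Theorem 6

Use example (2) with $\alpha=2/\kappa$, together with the reference fields
$$\bar g_j(x)=\alpha x+(x_j+\alpha)e_j.$$
The objectives are $2$-smooth. We work in these units and rescale by $f\mapsto2\beta r^2f(\cdot/2r)$ at the end. The step-size constraint then reads $\eta_t\le1/2$.

When the queries are answered by $\bar g$, the vector $a=-x^t$ starts at zero and evolves by
$$a_j\leftarrow(1-\eta_t\alpha-\eta_tw_j^t)\,a_j+\eta_tw_j^t\alpha.$$
The coefficient of $a_j$ is nonnegative. By induction, $0\le a_j\le\alpha$ for all $j$, and $\sum_ja_j\le1$. Every reference query therefore lies in $[-\alpha,0]^m$ and satisfies $\|x\|^2\le\alpha$.

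At such a point, $\nabla f_\theta(x)-\bar g_\theta(x)=-x_\theta e_\theta$. For $j\ne\theta$,
$$\nabla f_j(x)-\bar g_j(x)=\alpha x_\theta(e_j-e_\theta)+\alpha(x_j+\alpha+\alpha x_\theta)e_\theta,$$
which has norm at most $3\alpha^2$. Since $m\ge\alpha^{-3}$,
$$\frac1m\sum_\theta D_\theta(x)^2\le9\alpha^4+\frac\alpha m\le10\alpha^4.$$

After rescaling, the objectives are $\beta$-smooth quadratics aligned at $-2re_\theta$, and $f_\theta$ is $\mu$-strongly convex. Gradients are multiplied by $\beta r$. Lemma 8 applies with $D=4\sqrt{10}\,\mu r/\kappa$, which proves the theorem. ∎
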